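\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Dp}{\mathcal{D}_{+}}
\newcommand{\Ep}{\mathcal{E}_{+}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Pathwise ordering of maxima under a common Archimedean copula, and comparisons of random extremes from Kumaraswamy generalized samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(X_1,\ldots,X_n)$ and $(Y_1,\ldots,Y_n)$ be positive random vectors with the same strict Archimedean copula and with marginal distribution functions that are positive on $(0,\infty)$. We give a necessary and sufficient condition for the existence of a coupling in which $X_{m:m}\ge Y_{m:m}$ for all $m$ simultaneously. The same condition characterizes the usual stochastic order of random maxima over all sample sizes that are increasing functions of the running maxima. For Kumaraswamy generalized samples whose two shape vectors are monotone in opposite directions, we determine exactly the generators for which weak submajorization in one vector and the $p$-larger order in the other produce this coupling. If the sample sizes are independent of the observations, the stochastic order extends to suitably ordered distinct generators, and the sizes need only be comparable in the increasing concave order. These results correct and strengthen the main theorem of Das and Balakrishnan (2025), which is false as stated. We also treat minima. For Gumbel copulas in two one-parameter submodels, we characterize when the (reversed) hazard rate and likelihood ratio orders hold for every common random sample size.
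\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be lifetimes or claim amounts, of which a random number $N$ is observed. The random maximum $X_{N:N}=\max\{X_1,\ldots,X_N\}$ and the random minimum $X_{1:N}=\min\{X_1,\ldots,X_N\}$ describe parallel and series systems of uncertain size, as well as the extreme claims of a portfolio. Shaked and Wong \cite{SW} compared such variables for independent and identically distributed observations, using Laplace transform orders of the sample sizes. Kundu, Chowdhury and Modok \cite{KCM} later gave sufficient conditions for non-identical observations, and Das \cite{Das} considered random numbers of independent claims. In these works the sample size is independent of the observations.

A random variable has the Kumaraswamy generalized distribution $\text{Kw-G}(x,\alpha,\gamma;G)$ of Cordeiro and de Castro \cite{CC} if its distribution function is
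\[
1-(1-G^{\alpha}(x))^{\gamma},\qquad \alpha,\gamma>0,
\]
where $G$ is a baseline distribution function. Minima of independent Kw-G samples of fixed size were compared by Kundu and Chowdhury \cite{KC}. Das and Balakrishnan \cite{DB} considered $X_i\sim\text{Kw-G}(x,\alpha_i,\gamma_i;G)$ and $Y_i\sim\text{Kw-G}(x,\beta_i,\delta_i;H)$, with Archimedean generators $\psi_1,\psi_2$ and random sizes $N_1,N_2$. Their main result, Theorem 3.1, assumes that $\bm\alpha,\bm\beta$ are monotone, $\bm\gamma=\bm\delta\ge\bm1_n$, $G\le H$ and $\psi_2^{-1}\circ\psi_1$ is super-additive. It asserts that
\begin{equation}\label{DBclaim}
\psi_1\text{ or }\psi_2\text{ log-concave},\quad \bm\alpha\succeq^{w}\bm\beta,\quad N_1\le_{st}N_2
\quad\Longrightarrow\quad X_{N_1:N_1}\ge_{st}Y_{N_2:N_2}.
\end{equation}
This implication is false, and each of its three hypotheses has to be changed (Counterexample \ref{cexDB}). An improvement must therefore begin by finding the right hypotheses.

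For dependent samples of fixed size, valid sufficient conditions were given by Li and Fang \cite{LF} and Fang, Li and Li \cite{FLL}. The closest result to ours is Proposition 3.3 of Torrado \cite{Tor}. It orders $X_{n:n}$ and $Y_{n:n}$ under weak majorization of one parameter vector, when $\psi_1^{-1}$ composed with the marginal distribution function is monotone and convex in that parameter. All these results compare one maximum at a time. Recently, Baz and Pellerey \cite{BP} studied the process of running maxima and compared its bivariate copulas in the concordance order.

In this article we compare the entire paths of running maxima. Our contributions are as follows.
\begin{itemize}
\item[(i)] For two vectors with a common strict Archimedean copula and marginal distribution functions positive on $(0,\infty)$, the running maxima can be ordered almost surely if and only if they are ordered in the lower orthant sense (Theorem \ref{path}). This covers sample sizes that depend increasingly on the running maxima.
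\item[(ii)] For Kw-G samples with $\bm\alpha,\bm\beta$ decreasing and $\bm\gamma,\bm\delta$ increasing, Theorem \ref{main} replaces \eqref{DBclaim} by an equivalence. Both shape vectors may change at once, $N_1\ge_{icv}N_2$ suffices, and the conclusion is pathwise when the generators coincide. The lower bound $1$ on $\bm\delta$ is replaced by the exact threshold, which we compute for the usual families.
\item[(iii)] The orders imposed on the sizes and on the shape vectors are necessary in the senses specified in Theorem \ref{sharp}. Theorem \ref{min} is the analogue of (ii) for minima.
\item[(iv)] The hazard rate, reversed hazard rate and likelihood ratio orders under dependence are left open in \cite{DB}. Theorem \ref{gumbel} determines when they hold for every common sample size, for Gumbel copulas with a common baseline in two one-parameter submodels.
\end{itemize}

Section \ref{prel} contains definitions and two elementary lemmas. The results are proved in Section \ref{res} and illustrated in Section \ref{app}, and Section \ref{con} lists what remains open. Throughout, $n\ge2$, observations take values in $(0,\infty)$, and monotonicity is meant in the weak sense.

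\section{Preliminaries}\label{prel}

Let $\Dp$ and $\Ep$ be the sets of positive vectors with decreasing and increasing coordinates, respectively, and let $\bm1_n=(1,\ldots,1)$. Inequalities between vectors are coordinatewise. Write $a_{1:n}\le\cdots\le a_{n:n}$ for the ordered coordinates of $\bm a$. Weak submajorization $\bm a\succeq_w\bm b$, weak supermajorization $\bm a\succeq^w\bm b$ and the $p$-larger order $\bm a\succeq^p\bm b$ mean, respectively, that for all $l$
\[
\sum_{i\ge l}a_{i:n}\ge\sum_{i\ge l}b_{i:n},\qquad
\sum_{i\le l}a_{i:n}\le\sum_{i\le l}b_{i:n},\qquad
\prod_{i\le l}a_{i:n}\le\prod_{i\le l}b_{i:n}.
\]
For positive vectors the second relation implies the third; see \cite{MOA,BoP}.

We write $X\ge_{st}Y$ if $F_X\le F_Y$. We write $X\ge_{hr}Y$, $X\ge_{rh}Y$ or $X\ge_{lr}Y$ if, respectively, $\bar F_X/\bar F_Y$, $F_X/F_Y$ or the density ratio $f_X/f_Y$ is increasing. The increasing concave order $N_1\ge_{icv}N_2$ means that $Ef(N_1)\ge Ef(N_2)$ for all increasing concave $f$. It is weaker than $N_1\ge_{st}N_2$. For positive integer-valued variables it is equivalent to $E\min(N_1,k)\ge E\min(N_2,k)$ for all integers $k\geq 1$; see \cite{SS}.

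We use Strassen's theorem in the following form \cite{Str,KKO}. If random vectors $\bm V,\bm V'$ satisfy $Ef(\bm V)\ge Ef(\bm V')$ for all bounded continuous increasing $f:\mathbb R^n\to\mathbb R$, then they can be constructed on one probability space with $\bm V\ge\bm V'$ almost surely.

A \emph{generator} is a continuous function $\psi:[0,\infty)\to(0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is $n$-monotone. This means that, on $(0,\infty)$, $(-1)^k\psi^{(k)}\ge0$ for $k\le n-2$ and $(-1)^{n-2}\psi^{(n-2)}$ is decreasing and convex. Thus all our generators are strict (they do not vanish), convex and strictly decreasing. With $\phi=\psi^{-1}$, the function $C_\psi(\bm u)=\psi(\sum_i\phi(u_i))$ is a copula \cite{MN}. If $\phi_2\circ\psi_1$ is super-additive, then $\phi_2(C_{\psi_1}(\bm u))\ge\sum_i\phi_2(u_i)$, and so $C_{\psi_1}\le C_{\psi_2}$.

The first lemma is the classical argument behind the Tomi\'c--Weyl and Fan--Lorentz inequalities \cite{MOA}. Write $\bm a\trianglerighteq\bm b$ if $\sum_{i\le m}a_i\ge\sum_{i\le m}b_i$ for all $m$, without any rearrangement.

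\begin{lemma}\label{abel}
Let $f_1,\ldots,f_n$ be convex on an open interval containing all $a_i,b_i$, with right derivatives satisfying $f_1'(b_1)\ge\cdots\ge f_n'(b_n)\ge0$. Then $\bm a\trianglerighteq\bm b$ implies $(f_i(a_i))_i\trianglerighteq(f_i(b_i))_i$.
\end{lemma}
\begin{proof}
By convexity, $\sum_{i\le m}(f_i(a_i)-f_i(b_i))\ge\sum_{i\le m}f_i'(b_i)(a_i-b_i)$. Summation by parts shows that the last sum is nonnegative.
\end{proof}

For $s,c>0$ and $r\in\mathbb R$, define
\[
T(s)=-\ln(1-e^{-s}),\qquad \tau(r)=T(e^{-r}),\qquad \Lambda_c(s)=T(cT(s)),
\]
\[
h_{\psi,c}(s)=\phi\big(1-(1-e^{-s})^c\big)=\phi\big(e^{-\Lambda_c(s)}\big).
\]
The function $T$ is a decreasing involution of $(0,\infty)$. Hence $\Lambda_c(s)$ increases in $s$ and decreases in $c$, and $h_{\psi,c}$ is an increasing bijection of $(0,\infty)$.

\begin{lemma}\label{calc}
\begin{itemize}
\item[(i)] The function $\tau$ is increasing and convex.
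\item[(ii)] For $c\ge1$, $\Lambda_c'(s)$ increases in $s$ and decreases in $c$.
\item[(iii)] We have $h_{\psi,c'}=h_{\psi,c}\circ\Lambda_{c'/c}$ for all $c,c'>0$. If $h_{\psi,c}$ is convex, so is $h_{\psi,c'}$ for $c'\ge c$. Also, $h_{\psi,1}$ is convex if and only if $\psi$ is log-convex.
\end{itemize}
\end{lemma}
\begin{proof}
With $z=e^{-r}$, we have $\tau'(r)=z/(e^z-1)$, which is positive and decreases in $z$. This gives (i). With $q=1/(1-e^{-s})>1$, which decreases in $s$,
\[
\frac1{\Lambda_c'(s)}=\frac{q^c-1}{c(q-1)}=\int_0^1\{1+y(q-1)\}^{c-1}\,dy,
\]
which gives (ii). Part (iii) follows from $\Lambda_a\circ\Lambda_b=\Lambda_{ab}$, from (ii), and from the fact that $h_{\psi,1}$ is the inverse of $-\ln\psi$.
\end{proof}

\section{Main results}\label{res}

Let $M(\bm w)=(w_1,\max(w_1,w_2),\ldots,\max_{i\le n}w_i)$, so that $M(\bm X)=(X_{1:1},\ldots,X_{n:n})$. An \emph{increasing rule} is a Borel map $\nu:(0,\infty)^n\to\{1,\ldots,n\}$ that increases in each coordinate. It assigns to $\bm X$ the sample size $\nu(M(\bm X))$. One example is to stop at the first $m$ for which $X_{m:m}$ is below a prescribed level $b_m$, and at $n$ if there is no such $m$. A rule need not, however, be a stopping time.

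Our first theorem makes no parametric assumption.

\begin{theorem}\label{path}
Let $\bm X$ and $\bm Y$ have the same copula $C_\psi$, and let their marginal distribution functions be positive on $(0,\infty)$. The following are equivalent.
\begin{itemize}
\item[(a)] $\sum_{i=1}^n\phi(F_{X_i}(x_i))\ge\sum_{i=1}^n\phi(F_{Y_i}(x_i))$ whenever $0<x_1\le\cdots\le x_n$.
\item[(b)] The vectors can be constructed on one probability space so that, almost surely, $X_{m:m}\ge Y_{m:m}$ for all $m=1,\ldots,n$.
\item[(c)] $X_{N_1:N_1}\ge_{st}Y_{N_2:N_2}$ for every increasing rule $\nu$, where $N_1=\nu(M(\bm X))$ and $N_2=\nu(M(\bm Y))$.
\end{itemize}
\end{theorem}

Condition (a) says that the joint distribution function of $M(\bm X)$ lies below that of $M(\bm Y)$. It does not require $X_i\ge_{st}Y_i$ for $i\ge2$. For completely monotone $\psi$, the frailty representation \cite{MO} suggests proving (b) by coupling Poisson processes with ordered intensities, as is done for infinitely divisible vectors in \cite{ST}. A general generator has no such representation. We instead use a derivative formula in the spirit of Russo \cite{Rus}. It involves a signed measure, which turns out to have just enough positivity.

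We first treat a finite grid. Let $\Gamma=\{0,\ldots,K\}^n$ and $S=\{1,\ldots,n\}\times\{1,\ldots,K\}$, and for $\bm x\in\Gamma$ let $U_{\bm x}=\{(i,k)\in S:k>x_i\}$.

\begin{lemma}\label{grid}
For $j=0,1$, let $\mu_j$ be a finite measure on $S$, and let $\bm W^j$ be a $\Gamma$-valued random vector with $P(\bm W^j\le\bm x)=\psi(\mu_j(U_{\bm x}))$ for $\bm x\in\Gamma$. Suppose that $\mu_1(U_{\bm x})\ge\mu_0(U_{\bm x})$ whenever $x_1\le\cdots\le x_n$. Then $Ef(M(\bm W^1))\ge Ef(M(\bm W^0))$ for every increasing $f:\Gamma\to\mathbb R$.
\end{lemma}

\begin{proof}
The indicators of lower orthants form a basis of the functions on $\Gamma$. Hence the increasing function $g=f\circ M$ can be written as $g(\bm w)=\sum_{\bm x\in\Gamma}\kappa_{\bm x}\ind\{\bm w\le\bm x\}$ with real coefficients. Put
\[
\Phi(\mu)=\sum_{\bm x\in\Gamma}\kappa_{\bm x}\,\psi(\mu(U_{\bm x})).
\]
We must show that $\Phi(\mu_1)\ge\Phi(\mu_0)$.

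By $n$-monotonicity, $(-1)^k\psi^{(k)}\ge0$ on $(0,\infty)$ in the sense of distributions for all $k\le n$. Replace $\psi(s)$ in $\Phi$ by $\int\psi(s+y)\zeta_\varepsilon(y)\,dy$, where $\zeta_\varepsilon$ is a smooth probability density supported in $[\varepsilon,2\varepsilon]$. These functions converge to $\psi$ as $\varepsilon\downarrow0$. We may therefore assume that $\psi$ is smooth on $[0,\infty)$ with $(-1)^k\psi^{(k)}\ge0$ for $k\le n$. The normalization $\psi(0)=1$ will not be used.

\emph{Step 1: a signed measure.} Fix a finite measure $\mu$ on $S$. Let $Q$ be the signed measure on $\Gamma$ determined by $Q\{\bm w\le\bm x\}=-\psi'(\mu(U_{\bm x}))$. Fix $i$ and $\bm y\in\Gamma$, and let $J=\{j\ne i:y_j\ge1\}$. Lowering $y_j$ by one adds the single point $(j,y_j)$ to $U_{\bm y}$. So, by inclusion--exclusion,
\[
Q\{w_i\le y_i,\ w_j=y_j\text{ for all }j\ne i\}
=-\sum_{I\subseteq J}(-1)^{|I|}\psi'\Big(\mu(U_{\bm y})+\sum_{j\in I}\mu(j,y_j)\Big).
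\]
The right side is the integral of $(-1)^{|J|+1}\psi^{(|J|+1)}(\mu(U_{\bm y})+\sum_{j\in J}s_j)$ over the box $\prod_{j\in J}[0,\mu(j,y_j)]$. It is nonnegative because $|J|+1\le n$. A nonnegative function that decreases in $w_i$ is a nonnegative combination of indicators of the sets on the left. Consequently,
\begin{equation}\label{pos}
\int\eta\,dQ\ge0\quad\text{whenever $\eta\ge0$ and $\eta$ decreases in at least one fixed coordinate.}
\end{equation}

\emph{Step 2: the gradient of $\Phi$.} For $0\le k\le K$, let $\bm w^{i,k}$ be $\bm w$ with $w_i$ replaced by $\max(w_i,k)$, and define
\[
\Delta(i,k)=\int\{g(\bm w^{i,k})-g(\bm w)\}\,Q(d\bm w).
\]
Clearly $\Delta(i,0)=0$. Since $\ind\{\bm w^{i,k}\le\bm x\}-\ind\{\bm w\le\bm x\}=-\ind\{\bm w\le\bm x\}\ind\{k>x_i\}$, we have, for $k\ge1$,
\[
\Delta(i,k)=\sum_{\bm x}\kappa_{\bm x}\,\psi'(\mu(U_{\bm x}))\,\ind\{k>x_i\}=\frac{\partial\Phi(\mu)}{\partial\mu(i,k)}.
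\]
Let $i\le j$ and $k\ge l\ge0$, and put $\eta(\bm w)=g(\bm w^{i,k})-g(\bm w^{j,l})$. If $w_i\ge k$, both modified vectors have the same running maxima as $\bm w$, so $\eta(\bm w)=0$. On the range $w_i\le k$, the term $g(\bm w^{i,k})$ does not depend on $w_i$, while $g(\bm w^{j,l})$ increases in $w_i$. Thus $\eta$ decreases in $w_i$ and is nonnegative. By \eqref{pos}, $\Delta(i,k)\ge\Delta(j,l)$. So $\Delta(i,k)$ is nonnegative, increases in $k$ and decreases in $i$.

\emph{Step 3: interpolation.} By Step 2, for each $\rho\ge0$ the set $\{z\in S:\Delta(z)>\rho\}$ equals $U_{\bm x}$ for some $x_1\le\cdots\le x_n$. Therefore
\[
\sum_{z\in S}\Delta(z)\{\mu_1(z)-\mu_0(z)\}=\int_0^\infty(\mu_1-\mu_0)\{\Delta>\rho\}\,d\rho\ge0.
\]
For $\mu=(1-\lambda)\mu_0+\lambda\mu_1$, the left side is the derivative of $\Phi(\mu)$ in $\lambda$. Integrating over $0\le\lambda\le1$ proves the lemma.
\end{proof}

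\begin{proof}[Proof of Theorem \ref{path}]
(a)$\Rightarrow$(b). By taking limits, (a) also holds when some of the last coordinates are $\infty$. For a positive integer $L$, let $K=L^2$, $y_k=(k+1)/L$ for $0\le k<K$, and $y_K=\infty$. Let $\pi(x)=\min\{k:x\le y_k\}$. Apply $\pi$ to each coordinate to obtain $\bm W^1=\pi(\bm X)$ and $\bm W^0=\pi(\bm Y)$. Set
\[
\mu_1(i,k)=\phi(F_{X_i}(y_{k-1}))-\phi(F_{X_i}(y_k)),
\]
and define $\mu_0$ from $\bm Y$ in the same way. Then $\mu_1(U_{\bm x})=\sum_i\phi(F_{X_i}(y_{x_i}))$, and similarly for $\mu_0$, so Lemma \ref{grid} applies. It gives $Ef(M(\bm W^1)/L)\ge Ef(M(\bm W^0)/L)$ for every bounded continuous increasing $f$.

Since $\pi(x)/L\to x$ as $L\to\infty$, we get $Ef(M(\bm X))\ge Ef(M(\bm Y))$. Strassen's theorem gives an ordered coupling of $M(\bm X)$ and $M(\bm Y)$. Drawing $\bm X$ and $\bm Y$ from their conditional laws given their running maxima yields (b).

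(b)$\Rightarrow$(c). In the coupling $N_1\ge N_2$, and hence $X_{N_1:N_1}\ge X_{N_2:N_2}\ge Y_{N_2:N_2}$.

(c)$\Rightarrow$(a). Fix $x_1\le\cdots\le x_n$. Let $\nu(\bm w)=1$ if $\bm w\le\bm x$, and $\nu(\bm w)=n$ otherwise. This rule is increasing, and $M(\bm X)\le\bm x$ if and only if $\bm X\le\bm x$. On this event $X_{N_1:N_1}=X_1\le x_1$. Off it, $X_{N_1:N_1}=X_{n:n}>x_1$. Hence
\[
P(X_{N_1:N_1}\le x_1)=\psi\Big(\sum_i\phi(F_{X_i}(x_i))\Big).
\]
The same holds for $\bm Y$, and (a) follows because $\psi$ is strictly decreasing.
\end{proof}

The next example shows that, without a common generator, ordered joint distribution functions do not give a coupling.

\begin{counterexample}\label{cextwo}
Let $n=2$, and let all marginals be uniform on $(0,1)$. Let $X_1,X_2$ be independent, and let $\bm Y$ have the Gumbel copula $C$ with parameter $\theta>1$. Then $F_{\bm X}\le F_{\bm Y}$ everywhere. In a coupling as in (b), $X_1=Y_1$ almost surely, because these variables have the same law. Thus, for $u<v$, the event $\{X_1>u,\ X_{2:2}\le v\}$ implies the corresponding event for $\bm Y$. Hence $(v-u)v\le C(v,v)-C(u,v)$. Dividing by $v-u$ and letting $u\uparrow v$ gives $v\le2^{1/\theta-1}v^{2^{1/\theta}-1}$, which fails for $v$ near $1$.
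\end{counterexample}

We now turn to the Kw-G model.

\begin{assumption}\label{ass}
For $i=1,\ldots,n$, $X_i\sim\text{Kw-G}(x,\alpha_i,\gamma_i;G)$ and $Y_i\sim\text{Kw-G}(x,\beta_i,\delta_i;H)$, where $G$ and $H$ are increasing bijections from $(0,\infty)$ onto $(0,1)$. The vectors $\bm X$ and $\bm Y$ have copulas $C_{\psi_1}$ and $C_{\psi_2}$; in statements about minima these are their survival copulas. The sizes $N_1$ and $N_2$ take values in $\{1,\ldots,n\}$ and are independent of $\bm X$ and $\bm Y$, respectively.
\end{assumption}

For $c>0$, consider the conditions
\begin{equation}\label{P}
\bm\alpha,\bm\beta\in\Dp,\quad \bm\gamma,\bm\delta\in\Ep,\quad \delta_1\ge c,\quad
\bm\alpha\succeq_w\bm\beta,\quad \bm\gamma\succeq^p\bm\delta,\quad G\le H.
\end{equation}
The following theorem is our replacement for \eqref{DBclaim}.

\begin{theorem}\label{main}
Fix a generator $\psi$ and $c>0$. Under Assumption \ref{ass}, the following are equivalent.
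\begin{itemize}
\item[(a)] The function $h_{\psi,c}(s)=\phi(1-(1-e^{-s})^c)$ is convex on $(0,\infty)$.
\item[(b)] Whenever \eqref{P} holds and $\psi_1=\psi_2=\psi$, the samples can be coupled so that $X_{m:m}\ge Y_{m:m}$ for all $m$, almost surely.
\item[(c)] Whenever \eqref{P} holds and $\phi\circ\psi_1$ and $\phi_2\circ\psi$ are super-additive,
\[
N_1\ge_{icv}N_2\quad\Longrightarrow\quad X_{N_1:N_1}\ge_{st}Y_{N_2:N_2}.
\]
\end{itemize}
In particular, all three statements hold if $\psi$ is log-convex and $c\ge1$.
\end{theorem}

\begin{proof}
Write $h=h_{\psi,c}$.

(a)$\Rightarrow$(b). Take $0<x_1\le\cdots\le x_n$ and put $t_i=-\ln H(x_i)$, so that $t_1\ge\cdots\ge t_n>0$. Define
\[
u_i=\Lambda_{\gamma_i/c}(t_i\alpha_i),\qquad v_i=\Lambda_{\delta_i/c}(t_i\alpha_i),\qquad w_i=\Lambda_{\delta_i/c}(t_i\beta_i).
\]
By Lemma \ref{calc}(iii) and $G\le H$, we have $\phi(F_{X_i}(x_i))\ge h(u_i)$ and $\phi(F_{Y_i}(x_i))=h(w_i)$. We apply Lemma \ref{abel} three times.

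First, let $f_i(a)=\Lambda_{\delta_i/c}(t_ia)$. Since $\delta_i/c\ge1$, Lemma \ref{calc}(ii) shows that $f_i$ is convex and that $f_i'(\beta_i)=t_i\Lambda'_{\delta_i/c}(t_i\beta_i)$ decreases in $i$. As $\bm\alpha\trianglerighteq\bm\beta$, we get $\bm v\trianglerighteq\bm w$.

Second, let $e_i=\ln(c/T(t_i\alpha_i))$, which decreases in $i$. Then $u_i=\tau(e_i-\ln\gamma_i)$ and $v_i=\tau(e_i-\ln\delta_i)$. The sequence $e_i-\ln\delta_i$ decreases, and $(e_i-\ln\gamma_i)_i\trianglerighteq(e_i-\ln\delta_i)_i$ because $\bm\gamma\succeq^p\bm\delta$. As $\tau$ is increasing and convex, $\bm u\trianglerighteq\bm v$.

Third, $\bm u\trianglerighteq\bm w$, the sequence $w_i$ decreases, and $h$ is increasing and convex. Hence $\sum_ih(u_i)\ge\sum_ih(w_i)$. This verifies condition (a) of Theorem \ref{path}, which supplies the coupling.

(b)$\Rightarrow$(c). We have $C_{\psi_1}\le C_\psi\le C_{\psi_2}$. Applying (b) to vectors with the given marginals and copula $C_\psi$ therefore shows that $F_{X_{m:m}}(x)\le F_{Y_{m:m}}(x)$ for all $m$ and $x$. Fix $x$, and put
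\[
q(m)=F_{Y_{m:m}}(x)=\psi_2\Big(\sum_{i\le m}\phi_2(F_{Y_i}(x))\Big).
\]
Since $F_{Y_i}(x)$ increases in $i$, the inner sum is increasing and concave in $m$. Since $\psi_2$ is decreasing and convex, so is $q$. Thus
\[
F_{X_{N_1:N_1}}(x)\le Eq(N_1)\le Eq(N_2)=F_{Y_{N_2:N_2}}(x).
\]

(c)$\Rightarrow$(a). Take $\psi_1=\psi_2=\psi$, $G=H$, $\bm\gamma=\bm\delta=c\bm1_n$ and $N_1=N_2=2$. For $s\ge s'>0$, let $\bm\alpha$ and $\bm\beta$ be, respectively,
\begin{equation}\label{test}
(s,s',s',\ldots,s')\quad\text{and}\quad\Big(\frac{s+s'}2,\frac{s+s'}2,s',\ldots,s'\Big).
\end{equation}
At the point where $G(x)=e^{-1}$, (c) gives $h(s)+h(s')\ge2h((s+s')/2)$. Being continuous, $h$ is convex.

The last assertion follows from Lemma \ref{calc}(iii).
\end{proof}

\begin{remark}\label{rem}
Taking $\psi=\psi_1$ or $\psi=\psi_2$ in (c) leaves only the super-additivity of $\phi_2\circ\psi_1$, as assumed in \cite{DB}. For $N_1=N_2=n$, $\psi=\psi_1$ and $\bm\gamma=\bm\delta=c\bm1_n$, the implication (a)$\Rightarrow$(c) is a case of \cite[Proposition 3.3]{Tor}.

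The conclusion of (c) also holds for unbounded $N_1,N_2$ and infinite sequences whose initial segments all satisfy the hypotheses. Indeed, $F_{X_{m:m}}\le F_{Y_{m:m}}$ then holds for every $m$, and $q$ is bounded, decreasing and convex on the positive integers.
\end{remark}

We can now see why each hypothesis in \eqref{DBclaim} had to be changed.

\begin{counterexample}\label{cexDB}
Let $n=2$, $G=H$, $\bm\gamma=\bm\delta=\bm1_2$ and $\psi_1=\psi_2=\psi$. Each case below satisfies all hypotheses of Theorem 3.1 of \cite{DB}, yet $F_{X_{N_1:N_1}}>F_{Y_{N_2:N_2}}$ on $(0,\infty)$.
\begin{itemize}
\item[(i)] \emph{Sample sizes.} Take $\psi(s)=e^{-s}$, $\bm\alpha=\bm\beta=(1,1)$, $N_1=1$ and $N_2=2$. The distribution functions are $G$ and $G^2$.
\item[(ii)] \emph{Majorization.} Take $\psi(s)=e^{-s}$, $\bm\alpha=(1,1)$, $\bm\beta=(2,2)$ and $N_1=N_2=2$. They are $G^2$ and $G^4$.
\item[(iii)] \emph{Generator.} Take $\bm\alpha=(3,1)$, $\bm\beta=(2,2)$, $N_1=N_2=2$, and the log-concave Ali--Mikhail--Haq (AMH) generator $\psi(s)=(1-\theta)/(e^s-\theta)$ with $-1<\theta<0$. They are
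\[
\frac{G^4}{1+|\theta|(1-G^3)(1-G)}\quad\text{and}\quad\frac{G^4}{1+|\theta|(1-G^2)^2},
\]
and $(1-G^3)(1-G)<(1-G^2)^2$.
\end{itemize}
\end{counterexample}

By Lemma \ref{calc}(iii), condition (a) of Theorem \ref{main} is a lower bound on $c$. The exact bound can lie on either side of $1$.

\begin{proposition}\label{thr}
The function $h_{\psi,c}$ is convex if and only if
\begin{itemize}
\item[(i)] $c\ge1$, when $\psi$ is log-convex and $\psi'(0+)$ is finite. This covers independence and the Clayton, Frank and AMH copulas with positive parameter;
\item[(ii)] $c\ge1/\theta$, for the Gumbel copula $\phi(u)=(-\ln u)^\theta$ and the Joe copula $\phi(u)=-\ln(1-(1-u)^\theta)$, where $\theta\ge1$;
\item[(iii)] $c\ge(1-\theta)/(1+\theta)$, for the AMH copula with $-1<\theta<0$, in any dimension in which it exists.
\end{itemize}
\end{proposition}

\begin{proof}
Write $h=h_{\psi,c}$. As $s\downarrow0$, $h(s)$ is asymptotic to a positive multiple of $s^c$ in (i) and of $s^{c\theta}$ in (ii). A nonnegative convex function with $h(0+)=0$ is $O(s)$ near $0$, so these bounds are necessary.

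Sufficiency in (i) is Lemma \ref{calc}(iii). For the Joe copula, $h=\Lambda_{c\theta}$, which is convex if $c\theta\ge1$. For the Gumbel copula it is enough to take $c=1/\theta$. With $v=(1-e^{-s})^{1/\theta}$,
\[
h'(s)=\Big(\frac{-\ln(1-v)}{v}\Big)^{\theta-1}\frac{1-v^\theta}{1-v},
\]
and both factors are positive and increase in $v$.

In (iii), put $\rho=-\theta$ and $q=1/(1-e^{-s})$. Then $h=\ln(1+\rho q^{-c})-\ln(1-q^{-c})$, and
\[
\frac{c(1+\rho)}{h'(s)}=\frac{\omega(q)-\omega(1)}{q-1},\qquad \omega(q)=q^c-\rho q^{-c}.
\]
So $h$ is convex exactly when this secant slope increases on $q>1$. Now
\[
\omega''(q)=cq^{-c-2}\{(c-1)q^{2c}-\rho(c+1)\}.
\]
If $c-1\ge\rho(c+1)$, then $\omega$ is convex on $[1,\infty)$ and the slope increases. Otherwise $\omega''(1)<0$, and the slope strictly decreases near $1$.
\end{proof}

We next examine the remaining orders in Theorem \ref{main}. Part (ii) below allows the vectors to be arranged arbitrarily.

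\begin{theorem}\label{sharp}
Let Assumption \ref{ass} hold with $G=H$ and $\psi_1=\psi_2=\psi$.
\begin{itemize}
\item[(i)] Fix any $\psi$ and $c>0$, and let $\bm\gamma=\bm\delta=c\bm1_n$. Then $X_{N_1:N_1}\ge_{st}Y_{N_2:N_2}$ for all $\bm\alpha=\bm\beta\in\Dp$ if and only if $N_1\ge_{icv}N_2$.
\item[(ii)] Fix positive vectors $\bm\alpha,\bm\beta$, and let $\bm\gamma=\bm\delta=c\bm1_n$ with $c\ge1$. Then $X_{N_1:N_1}\ge_{st}Y_{N_2:N_2}$ for all log-convex $\psi$ and all $N_1\ge_{st}N_2$ if and only if
\begin{equation}\label{prefix}
(\alpha_1,\ldots,\alpha_m)\succeq_w(\beta_1,\ldots,\beta_m)\quad\text{for }m=1,\ldots,n.
\end{equation}
\item[(iii)] Let $\psi(s)=e^{-s}$, $\bm\alpha=\bm\beta$ and $\bm\gamma,\bm\delta\in\Ep$. If $X_{m:m}\ge_{st}Y_{m:m}$ for all $m$, then $\bm\gamma\succeq^p\bm\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Sufficiency follows because the function $q$ in the proof of Theorem \ref{main} is decreasing and convex for every generator. Conversely, fix $x$. As $\bm\alpha$ ranges over $\Dp$, so does the vector with coordinates $a_i=\phi(F_{X_i}(x))$. Thus
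\[
E\psi\Big(\sum_{i\le N_1}a_i\Big)\le E\psi\Big(\sum_{i\le N_2}a_i\Big)
\]
on $\Dp$, and by continuity on its closure. Take $a_1=1$, $a_2=\cdots=a_k=\varepsilon$, and $a_i=0$ for $i>k$. The two sums become $1+\varepsilon(\min(N_j,k)-1)$, $j=1,2$. Subtract $\psi(1)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Since $\psi'(1+)<0$, we obtain $E\min(N_1,k)\ge E\min(N_2,k)$.

(ii) Assume \eqref{prefix}. Arrange the first $m$ coordinates of each vector in decreasing order, and apply Lemma \ref{abel} to the convex function $a\mapsto h_{\psi,c}(-a\ln G(x))$. This gives $F_{X_{m:m}}\le F_{Y_{m:m}}$. The latter function decreases in $m$, so $N_1\ge_{st}N_2$ gives the order.

Conversely, take $N_1=N_2=m$ and $\psi(s)=\exp\{-\varepsilon s-b(1-e^{-s})\}$ with $\varepsilon,b>0$. This is the Laplace transform of $\varepsilon$ plus a Poisson variable with mean $b$, so it is a log-convex generator. For $y>0$, the number $s_\varepsilon=\phi(e^{-y})$ solves
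\[
\varepsilon s_\varepsilon=y-b(1-e^{-s_\varepsilon})
\]
and increases as $\varepsilon\downarrow0$. If it stays bounded, then $\varepsilon s_\varepsilon\to0$ and $y<b$. Otherwise $\varepsilon s_\varepsilon\to y-b\ge0$. In both cases $\varepsilon\phi(e^{-y})\to(y-b)_+$. The assumed order therefore gives
\[
\sum_{i\le m}(\Lambda_c(t\alpha_i)-b)_+\ge\sum_{i\le m}(\Lambda_c(t\beta_i)-b)_+\qquad\text{for all }t,b>0.
\]
Put $b=t\rho$, divide by $t$, and let $t\to\infty$. Since $\Lambda_c(s)/s\to1$, we get $\sum_{i\le m}(\alpha_i-\rho)_+\ge\sum_{i\le m}(\beta_i-\rho)_+$ for all $\rho>0$. Let $\rho$ be the $k$th largest of $\alpha_1,\ldots,\alpha_m$. The left side is then the sum of the $k$ largest of these numbers minus $k\rho$. The right side is at least the corresponding expression for $\beta_1,\ldots,\beta_m$. This proves \eqref{prefix}.

(iii) As $x\downarrow0$, the ratio $F_{X_{m:m}}(x)/F_{Y_{m:m}}(x)$ tends to $\prod_{i\le m}\gamma_i/\delta_i$, which must be at most $1$.
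\end{proof}

\begin{remark}
On $\Dp$, condition \eqref{prefix} is exactly $\bm\alpha\succeq_w\bm\beta$. On $\Ep$, it says that $\alpha_i\ge\beta_i$ for every $i$. So, in the setting of (ii), the increasing arrangement also allowed in \cite{DB} admits only the coordinatewise comparison.
\end{remark}

For minima, the two shape vectors exchange roles. Consider the conditions
\begin{equation}\label{Pmin}
\bm\alpha,\bm\beta\in\Ep,\quad \bm\gamma,\bm\delta\in\Dp,\quad
\bm\alpha\succeq^p\bm\beta,\quad \bm\gamma\succeq_w\bm\delta,\quad G\ge H.
\end{equation}

\begin{theorem}\label{min}
Fix a generator $\psi$. Under Assumption \ref{ass}, with survival copulas, the following are equivalent.
\begin{itemize}
\item[(a)] The generator $\psi$ is log-convex.
\item[(b)] Whenever \eqref{Pmin} holds and $\psi_1=\psi_2=\psi$, the samples can be coupled so that $X_{1:m}\le Y_{1:m}$ for all $m$, almost surely.
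\item[(c)] Whenever \eqref{Pmin} holds and $\phi\circ\psi_1$ and $\phi_2\circ\psi$ are super-additive, $N_1\ge_{icv}N_2$ implies $X_{1:N_1}\le_{st}Y_{1:N_2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a), so that $h=h_{\psi,1}$ is convex. In the setting of (b), the vectors $(1/X_i)_i$ and $(1/Y_i)_i$ have copula $C_\psi$. By Theorem \ref{path}, it suffices to show that $\sum_i\phi(\bar F_{X_i}(x_i))\ge\sum_i\phi(\bar F_{Y_i}(x_i))$ for $x_1\ge\cdots\ge x_n>0$. Now $t_i=-\ln H(x_i)$ increases in $i$, and
\[
\phi(\bar F_{X_i}(x_i))\ge h(\gamma_iT(t_i\alpha_i)),\qquad \phi(\bar F_{Y_i}(x_i))=h(\delta_iT(t_i\beta_i)).
\]
Apply Lemma \ref{abel} to $(-\ln\alpha_i)_i\trianglerighteq(-\ln\beta_i)_i$ with $f_i(r)=\gamma_i\tau(r-\ln t_i)$, and to $\bm\gamma\trianglerighteq\bm\delta$ with $f_i(a)=aT(t_i\beta_i)$. The respective slopes $\gamma_i\tau'(-\ln(t_i\beta_i))$ and $T(t_i\beta_i)$ are positive and decrease in $i$. Hence
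\[
(\gamma_iT(t_i\alpha_i))_i\trianglerighteq(\gamma_iT(t_i\beta_i))_i\trianglerighteq(\delta_iT(t_i\beta_i))_i.
\]
The last sequence decreases, so Lemma \ref{abel} with $f_i=h$ proves (b).

Given (b), the inequalities $C_{\psi_1}\le C_\psi\le C_{\psi_2}$ yield $\bar F_{X_{1:m}}\le\bar F_{Y_{1:m}}$. Since $\bar F_{Y_i}(x)$ increases in $i$, the function $m\mapsto\bar F_{Y_{1:m}}(x)$ is decreasing and convex. Averaging over the sizes gives (c).

Finally, assume (c). Take $\psi_1=\psi_2=\psi$, $G=H$, $\bm\alpha=\bm\beta=\bm1_n$ and $N_1=N_2=2$, and let $\bm\gamma,\bm\delta$ be the vectors in \eqref{test}. At the point where $1-G(x)=e^{-1}$ we obtain midpoint convexity of $h$, and hence (a).
\end{proof}

\begin{remark}
Theorems 3.3 and 3.4 of \cite{DB} change one shape vector at a time and assume $N_1\le_{st}N_2$. Counterexample \ref{cexDB}(i) contradicts them too, and Theorem \ref{min} replaces both. The extension to unbounded sizes in Remark \ref{rem} applies here as well.
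\end{remark}

It is natural to ask when the usual stochastic order can be strengthened. For Gumbel copulas there is an explicit answer, with no assumption on the arrangement of the parameters.

\begin{theorem}\label{gumbel}
Let Assumption \ref{ass} hold, where $G=H$ has a positive density, $\psi_j(s)=\exp(-s^{1/\theta_j})$ with $\theta_1,\theta_2\ge1$, and $\bm\gamma=\bm\delta=\bm1_n$. Let $N_1$ and $N_2$ both be distributed as $N$. Put
\[
A_m=\Big(\sum_{i\le m}\alpha_i^{\theta_1}\Big)^{1/\theta_1},\qquad
B_m=\Big(\sum_{i\le m}\beta_i^{\theta_2}\Big)^{1/\theta_2},\qquad D_m=A_m-B_m.
\]
\begin{itemize}
\item[(i)] $X_{N:N}\ge_{rh}Y_{N:N}$ for every $N$ if and only if all $D_m\ge0$, and $D_k\le D_m$ for all $m<k$ with $A_m<B_k$.
\item[(ii)] $X_{N:N}\ge_{lr}Y_{N:N}$ for every $N$ if and only if the conditions in (i) hold and, for the same pairs $m<k$,
\begin{equation}\label{lr}
A_mB_k(B_k-A_m)\le A_kB_m(A_k-B_m)+2\sqrt{A_mB_mA_kB_kD_mD_k}.
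\end{equation}
\end{itemize}
Suppose instead that these are the survival copulas, that $\bm\alpha=\bm\beta=a\bm1_n$, and that $A_m,B_m$ are formed from arbitrary positive $\bm\gamma,\bm\delta$. Then the same conditions characterize, respectively, $X_{1:N}\le_{hr}Y_{1:N}$ and $X_{1:N}\le_{lr}Y_{1:N}$ for every $N$.
\end{theorem}

\begin{proof}
Let $p_m=P(N=m)$ and $t=-\ln G(x)$. The distribution functions of the maxima are $\sum_mp_me^{-tA_m}$ and $\sum_mp_me^{-tB_m}$. For minima, the same expressions are the survival functions, with $t=-\ln(1-G^a(x))$.

Let $\ell=0$ in (i) and $\ell=1$ in (ii), and put $u_m=A_m^\ell e^{-tA_m}$ and $v_m=B_m^\ell e^{-tB_m}$. In every case, the required order says that $\sum p_mu_m/\sum p_mv_m$ decreases in $t$. Equivalently,
\begin{equation}\label{means}
\frac{\sum_mp_mu_mA_m}{\sum_mp_mu_m}\ge\frac{\sum_mp_mv_mB_m}{\sum_mp_mv_m}\qquad\text{for all }t>0.
\end{equation}

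It is enough to test laws supported on at most two points. Indeed, suppose that \eqref{means} fails at some $t$, and choose $\rho$ strictly between its two sides. The convex hull of the planar points $P_m=(u_m(A_m-\rho),\,v_m(\rho-B_m))$ then contains a point with both coordinates negative. Move from it in the direction $(-1,-1)$ to the last point of the hull. That point lies on a segment joining two of the $P_m$, possibly equal, and the corresponding law also violates \eqref{means}.

For a law supported on $m<k$, \eqref{means} reads
\[
p_m^2u_mv_mD_m+p_k^2u_kv_kD_k+p_mp_k\{u_mv_k(A_m-B_k)+u_kv_m(A_k-B_m)\}\ge0.
\]
This holds for all $p_m,p_k\ge0$ if and only if $D_m,D_k\ge0$ and
\begin{equation}\label{pair}
R(A_m-B_k)+R^{-1}(A_k-B_m)+2\sqrt{D_mD_k}\ge0,
\end{equation}
where
\[
R=\sqrt{\frac{u_mv_k}{u_kv_m}}=\Big(\frac{A_mB_k}{A_kB_m}\Big)^{\ell/2}e^{t(D_k-D_m)/2}.
\]
Here $A_k-B_m\ge D_m\ge0$, so \eqref{pair} is automatic if $A_m\ge B_k$.

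If $A_m<B_k$, the left side of \eqref{pair} decreases in $R$ and tends to $-\infty$ as $R\to\infty$. It is then nonnegative for all $t>0$ exactly when $D_k\le D_m$ and it is nonnegative at $t=0$. For $\ell=0$, its value at $t=0$ is $(\sqrt{D_m}+\sqrt{D_k})^2$, which gives (i). For $\ell=1$, multiplying that value by $\sqrt{A_mB_mA_kB_k}$ gives \eqref{lr}.
\end{proof}

\begin{counterexample}
Majorization alone does not give these stronger orders. In Theorem \ref{gumbel}, take $\theta_1=\theta_2=1$, $\bm\alpha=(3,3,1)$ and $\bm\beta=(3,2,2)$. Then $X_{m:m}\ge_{lr}Y_{m:m}$ for each $m$, and Theorem \ref{main} provides a pathwise coupling. However, $A_1=3<5=B_2$ and $D_2=1>0=D_1$. So the reversed hazard rate order fails for some $N$ supported on $\{1,2\}$.
\end{counterexample}

\section{Applications}\label{app}

We return to the two settings discussed in \cite{DB}.

\subsection{Biostatistics}
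In a last-activation model, relapse occurs when all of a random number of latent cells have become active. The relapse time is thus a random maximum. Consider two patients with a common Weibull baseline and with
\[
\bm\alpha=(5,2,1),\quad \bm\gamma=(\tfrac14,1,4),\qquad \bm\beta=(3,3,2),\quad \bm\delta=(\tfrac12,1,2).
\]
Let the copulas be Gumbel with $1\le\theta_1\le\theta_2$ and $\theta_2\ge2$. Let $N_1=2$, and let $N_2$ be uniform on $\{1,3\}$, so that $N_1\ge_{icv}N_2$ by Jensen's inequality. Theorem \ref{main} and Proposition \ref{thr}, with $\psi=\psi_2$ and $c=1/2$, show that the first patient relapses stochastically later. Here both shape vectors differ, $\delta_1<1$, and the cell counts are not comparable in the usual stochastic order.

\subsection{Transportation theory}
Let $X_i$ and $Y_i$ be the distances at which the $i$th defective units of two shipments would cause an accident. Suppose that \eqref{Pmin} holds and that the shipments have the same Clayton survival copula with positive parameter. By Theorem \ref{min}, the first shipment has a stochastically shorter accident-free distance whenever $N_1\ge_{icv}N_2$. In particular, this holds if the first contains exactly $k$ defective units and all that is known about the count for the second is $EN_2\le k$.

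\section{Concluding remarks}\label{con}

Under a common strict Archimedean copula, with marginal distribution functions positive on $(0,\infty)$, the lower orthant comparison of running maxima is equivalent to their pathwise comparison. For Kw-G samples with oppositely arranged shape vectors, this led to necessary and sufficient conditions on the generator for ordering random maxima and minima.

Two questions are not settled here. For distinct generators, the existence of an intermediate $\psi$ with $h_{\psi,c}$ convex is sufficient for the stochastic order, but we have not shown that it is necessary. Also, our criteria for the hazard rate, reversed hazard rate and likelihood ratio orders cover only Gumbel copulas in the two submodels of Theorem \ref{gumbel}.

\begin{thebibliography}{99}
\bibitem{BP} Baz, J. and Pellerey, F. (2026). Dependence properties between marginals of discrete-time maximum processes. arXiv:2611.22599.
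\bibitem{BoP} Bon, J.-L. and P\u{a}lt\u{a}nea, E. (1999). Ordering properties of convolutions of exponential random variables. \emph{Lifetime Data Analysis} 5, 185--192.
\bibitem{CC} Cordeiro, G. M. and de Castro, M. (2011). A new family of generalized distributions. \emph{Journal of Statistical Computation and Simulation} 81, 883--898.
\bibitem{Das} Das, S. (2026). Ordering results for extreme claim amounts based on random number of claims. arXiv:2603.24640.
\bibitem{DB} Das, S. and Balakrishnan, N. (2025). Ordering results for random maxima and minima from two dependent Kumaraswamy generalized distributed samples. arXiv:2508.14855.
\bibitem{FLL} Fang, R., Li, C. and Li, X. (2016). Stochastic comparisons on sample extremes of dependent and heterogenous observations. \emph{Statistics} 50, 930--955.
\bibitem{KKO} Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. \emph{Annals of Probability} 5, 899--912.
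\bibitem{KC} Kundu, A. and Chowdhury, S. (2018). Ordering properties of sample minimum from Kumaraswamy-G random variables. \emph{Statistics} 52, 133--146.
\bibitem{KCM} Kundu, A., Chowdhury, S. and Modok, B. (2024). Stochastic comparisons of random extremes from non-identical random variables. arXiv:2402.09174.
\bibitem{LF} Li, X. and Fang, R. (2015). Ordering properties of order statistics from random variables of Archimedean copulas with applications. \emph{Journal of Multivariate Analysis} 133, 304--320.
\bibitem{MO} Marshall, A. W. and Olkin, I. (1988). Families of multivariate distributions. \emph{Journal of the American Statistical Association} 83, 834--841.
\bibitem{MOA} Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.
\bibitem{MN} McNeil, A. J. and Ne\v{s}lehov\'a, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Annals of Statistics} 37, 3059--3097.
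\bibitem{Rus} Russo, L. (1981). On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 56, 229--237.
\bibitem{ST} Samorodnitsky, G. and Taqqu, M. S. (1993). Stochastic monotonicity and Slepian-type inequalities for infinitely divisible and stable random vectors. \emph{Annals of Probability} 21, 143--160.
\bibitem{SS} Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.
\bibitem{SW} Shaked, M. and Wong, T. (1997). Stochastic comparisons of random minima and maxima. \emph{Journal of Applied Probability} 34, 420--425.
\bibitem{Str} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
\bibitem{Tor} Torrado, N. Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components. arXiv:2610.06869.
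\end{thebibliography}

\end{document}
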